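\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\train}{F_{\mathtt{TRAIN}}}
\newcommand{\clean}{F_{\mathtt{NOUTL}}}
\newcommand{\loss}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Breakdown of Linear $\ell_p$ Autoencoders, $p\neq2$, via a Norm--Rank Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Breakdown of Linear $\ell_p$ Autoencoders}
\institute{}
\maketitle

\begin{abstract}
Autoencoders are often trained with an unsquared $\ell_p$ loss in order to withstand outliers. We show that, for every $p\neq2$, a vanishing fraction of bounded outliers can defeat this loss, however it is optimized. For large $k$, we construct datasets of unit vectors whose clean samples span at most $k$ dimensions and whose outlier fraction is at most $k^{-c/\log\log k}$, where $c>0$ depends only on $p$. On these datasets, every affine autoencoder that has bottleneck width at most $2^{k^c}$, and fits no worse than the zero map, has loss at least $1-o(1)$ on the clean samples. Rank-$k$ matrix factorization attains loss $o(1)$. By known upper bounds, the exponent of the outlier fraction is optimal within a factor $O(\log\log k)$, and the width is optimal up to the value of $c$. The result extends to smooth architectures with bounded weights if the data are scaled down. Underlying it is a nearly polynomial lower bound on operator norms: $L_p$ has a subspace of dimension at most $k$ such that every operator of rank at most $2^{k^c}$ fixing it pointwise has norm greater than $k^{c/\log\log k}$.
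\end{abstract}

\section{Introduction}
A robust autoencoder for samples $x_1,\dots,x_n\in\R^N$ is obtained by solving
\begin{equation}\label{eq:ae}
\min_{\theta\in\mathcal C}\ \frac1n\sum_{i=1}^n\bigl\|x_i-F_{\mathtt{dec}}\bigl(\theta;F_{\mathtt{enc}}(\theta;x_i)\bigr)\bigr\|_p+g(\theta),
\end{equation}
where the encoder maps into $\R^m$, the decoder maps back to $\R^N$, and $g\ge0$ is a regularizer. We call $m$ the \emph{width}. The norm is left unsquared so that no sample has much influence on the fit.

Moharrer et al.~\cite{mkyi} place Prob.~\eqref{eq:ae} and $\ell_p$ matrix factorization in one framework, for arbitrary $p\ge1$, and solve it by model-based optimization (MBO). Their guarantees concern optimization. Their evidence for robustness is experimental: the loss on the clean samples generally changes little as outliers are added. We ask how far this observation can be strengthened into a guarantee.

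Consider the most favorable setting. All samples have unit norm, and all but a fraction $\alpha$ lie exactly in a $k$-dimensional subspace. Matrix factorization then attains loss $\alpha$, for every $p$. A linear autoencoder of width $k$ attains loss $O(\alpha k^{|1/2-1/p|})$, which for $p\ne2$ is small only if $\alpha$ is polynomially small in $k$. It is natural to hope that a wider bottleneck improves this substantially.

We show that it does not, even if the width is exponential in a power of $k$. Our contributions are the following, for $p\neq2$ and a constant $c=c(p)>0$:
\begin{itemize}
\item We prove a trade-off between the norm and the rank of operators that fix a suitable subspace of $L_p$ of dimension at most $k$. For large $k$, rank $2^{k^c}$ forces norm $k^{c/\log\log k}$, and rank $k^a$, for fixed $a\ge4$, forces norm $k^{c/\log\log a}$.
\item We obtain datasets with the same parameters, in which the outlier fraction is at most the reciprocal of the norm. On them, affine autoencoders with training loss at most $1/\alpha$ reconstruct the clean samples almost no better than the zero map. The same holds for smooth architectures with bounded weights that fit no worse than the zero map, once the data are scaled down.
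\item We derive both results from a pseudorandom generator for $L_p$ Fourier multipliers. It produces $L$ bits with error $2^{-s}$ from a seed of length $O(\log L+s\log\log(4+L/s))$. The nearly linear dependence on $s$ is what yields nearly polynomial norms.
\end{itemize}
These are worst-case statements about the objective~\eqref{eq:ae}. They apply to MBO and to any other solver, and they do not conflict with the experiments in~\cite{mkyi}.

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:setup} gives the setting and the known upper bounds. Sec.~\ref{sec:main} states the lower bounds, Sec.~\ref{sec:prg} constructs the generator, and Sec.~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:related}
\noindent\textbf{Robust Autoencoders.} Unsquared norms have been used for PCA~\cite{ding} and for autoencoders~\cite{jiang,mkyi}. Under the squared Euclidean loss, linear autoencoders and matrix factorization have the same optimal value~\cite{baldi}. Lai et al.~\cite{lai} point out that the unsquared Euclidean loss need not resist adversarial outliers. The failure studied here is different: our outliers are no larger than the clean samples, and in this setting the Euclidean loss does keep the clean loss small.

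\smallskip\noindent\textbf{Uniform Approximation.} Pe{\l}czy\'nski and Rosenthal~\cite{pr} showed that every $k$-dimensional subspace of $L_p$ is fixed by an operator of bounded norm whose rank is bounded in terms of $k$. This is the uniform approximation property. An argument of Kwapie\'n gives rank $k^{O(k)}$; see~\cite[p.~80]{fjs} and~\cite{caisun}. At the other extreme, Lewis~\cite{lewis} gives rank $k$ with norm $k^{|1/2-1/p|}$. Exponential lower bounds on the rank are known for $L_1$ and $L_\infty$, from work of Figiel, Johnson, and Schechtman and of Bourgain~\cite{fjs,js}. For $1<p<\infty$, $p\ne2$, a theorem of Johnson and Pisier~\cite{jp} excludes rank $O(k)$ at bounded norm, and the question of polynomial rank goes back to the same line of work~\cite{fjs,jp,js}. Norm--rank trade-offs have recently been studied in $H^\infty$~\cite{hinf}.

Our subject is the range between the bounds of Kwapie\'n and Lewis, in which the norm may grow with $k$. For $1<p<\infty$, we know of no published lower bound in this range at superpolynomial rank. Comparing a chain of trace functionals, as we do, originates with Enflo~\cite{enflo} and Davie~\cite{davie}. Our passage from operators to datasets uses trace duality, as in~\cite{jp}, and a rank estimate of the kind surveyed in~\cite{alon}.

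\smallskip\noindent\textbf{Pseudorandomness.} Fooling $L_1$ multipliers is the same as having small bias~\cite{nn}. Fooling $L_p$ multipliers is a stronger requirement. We use the hybrid argument~\cite{yao} and the idea of recycling a seed~\cite{nisan}. Our labeling of blocks by subsets resembles the one in coded caching~\cite{mn}. The analytic inputs are interpolation and finite versions of theorems of de Leeuw~\cite{deleeuw} and of Marcinkiewicz and Zygmund~\cite{mz}.

\section{Robust Autoencoders and Benchmarks}\label{sec:setup}
\noindent\textbf{Notations.} Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. We fix $p\in[1,\infty)$ and write $p'$ for its conjugate exponent. For a matrix $T$, $\|T\|_p$ is its operator norm on $\ell_p$. Constants, including those in $O(\cdot)$, depend only on $p$.

\smallskip\noindent\textbf{Datasets and Metrics.} Let $0<\alpha\le1/2$. A \emph{$(k,\alpha)$-dataset} is a finite list of vectors of unit $\ell_p$ norm. At most a fraction $\alpha$ of them are marked as outliers, and the others, called clean, lie in a subspace of dimension at most $k$. For a reconstruction map $\Phi$, we write $\train$ for the average of $\|x_i-\Phi(x_i)\|_p$ over all samples. Following~\cite{mkyi}, $\clean$ is the average over the clean samples. Thus $\clean\le2\train$, and the zero map has $\train=\clean=1$. An \emph{affine autoencoder of width $m$} is a map $\Phi(x)=Tx+c_0$ with $\rank T\le m$.

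\smallskip\noindent\textbf{Benchmarks.} Known results give the following upper bounds (App.~\ref{app:prop}).
\begin{proposition}\label{prop:upper}
On every $(k,\alpha)$-dataset:
\begin{enumerate}
\item[(i)] some rank-$k$ matrix factorization has average loss at most $\alpha$;
\item[(ii)] some linear autoencoder of width $k$ has $\train\le\alpha(1+k^{|1/2-1/p|})$;
\item[(iii)] some linear autoencoder of width $(2k)^{O(k)}$ has $\train\le3\alpha$.
\end{enumerate}
\end{proposition}

\section{Breakdown via a Norm--Rank Trade-off}\label{sec:main}
From now on, $p\neq2$. For a sufficiently large constant $C=C(p)$, define
\begin{equation}\label{eq:kappa}
\Lambda(x)=\log\log(4+x),\qquad
\kappa(m,K)=(\log m)^{C}\,K^{\,C\Lambda(\log m/\log K)}.
\end{equation}
Note that $\Lambda(x)\ge1$ for $x\ge0$.

\begin{theorem}\label{thm:op}
For all $m\ge4$ and $K\ge2$, there are an integer $N$ and a subspace $V\subseteq\R^N$ with $\dim V\le\kappa(m,K)$ such that every matrix $T$ of rank at most $m$ that fixes $V$ pointwise has $\|T\|_p>K$.
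\end{theorem}
Since $\ell_p^N$ is isometric to a $1$-complemented subspace of $L_p[0,1]$, the same statement holds in $L_p[0,1]$. For autoencoders we need a version in which the operator norm is replaced by an average, and $T$ is not required to fix $V$.

\begin{theorem}\label{thm:ae}
For all $m\ge4$ and $0<\alpha\le1/2$, there is a $(k,\alpha)$-dataset with $k\le\kappa(m,1/\alpha)$ on which every affine autoencoder of width $m$ satisfies
\begin{equation}\label{eq:break}
\train\le1/\alpha\quad\Longrightarrow\quad\clean\ge1-\alpha.
\end{equation}
Its ambient dimension is $N=O(m/\alpha^7)$, and its size is polynomial in $N$ and $\kappa(m,1/\alpha)$.
\end{theorem}

\begin{corollary}\label{cor:regimes}
There is $c=c(p)>0$ such that Theorems~\ref{thm:op} and~\ref{thm:ae} hold with a subspace of dimension at most $k$ in each of the following cases:
\begin{enumerate}
\item[(a)] $m=2^{k^c}$ and $K=1/\alpha=k^{c/\log\log k}$, for all $k\ge k_0(p)$;
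\item[(b)] $m=k^a$ and $K=1/\alpha=k^{c/\log\log a}$, for all $a\ge4$ and $k\ge k_0(p,a)$.
\end{enumerate}
\end{corollary}

The proofs are in Apps.~\ref{app:op}--\ref{app:cor}. We draw three consequences. First, \eqref{eq:break} applies to every solution whose objective in~\eqref{eq:ae} is at most $1/\alpha$, whatever the regularizer $g\geq0$ and the constraint set. This includes all iterates of a descent method, such as MBO, started at such a point. Second, autoencoders and matrix factorization differ sharply for $p\ne2$: on the same data, the latter attains clean loss at most $2\alpha$. Third, little room remains in the parameters. By Prop.~\ref{prop:upper}(ii), breakdown at any width $m\ge k$ requires $\alpha=\Omega(k^{-|1/2-1/p|})$. By Prop.~\ref{prop:upper}(iii), breakdown with $\alpha\to0$ is impossible at width $2^{k^c}$ if $c>1$.

The bound also covers smooth networks, such as the soft-plus networks of~\cite{mkyi}, when the weights are bounded and the data are small.

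\begin{corollary}\label{cor:smooth}
Take the dataset of Theorem~\ref{thm:ae}. Suppose that $F_{\mathtt{enc}}$ and $F_{\mathtt{dec}}$ are continuously differentiable in all their arguments, that the width is at most $m$, and that $\mathcal C$ is compact. Then there is $\lambda_0>0$, depending on the dataset, the architecture, and $\mathcal C$, with the following property. If all samples are multiplied by $\lambda\in(0,\lambda_0]$, every $\theta\in\mathcal C$ with $\train\le\lambda$ has $\clean\ge(1-2\alpha)\lambda$.
\end{corollary}

\section{A Pseudorandom Generator for Multipliers}\label{sec:prg}
Our clean samples are Walsh functions with frequencies in a small set. We choose this set so that an operator of moderate norm acts on it, on average, as it does on all frequencies. An operator that preserves the clean samples then has large trace, and hence large rank.

\subsection{Multipliers}
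Let $N=2^L$ and index the coordinates of $\R^N$ by $\F^L$. The Walsh functions are $w_\gamma(y)=(-1)^{\gamma\cdot y}$. For $h:\F^L\to\R$, let $M_h$ be the symmetric matrix with $M_hw_\gamma=h(\gamma)w_\gamma$. Set
\[
q=\min\{4,\max\{p,p'\}\}\in(2,4],\qquad \|h\|=\|M_h\|_q .
\]
Random vectors $\gamma,\gamma'\in\F^L$ are \emph{$\eta$-close} if $|\E h(\gamma)-\E h(\gamma')|\le\eta\|h\|$ for all $h$. A random vector is \emph{$\eta$-pseudorandom} if it is $\eta$-close to a uniform one. The following facts are standard.

\begin{lemma}\label{lem:basic}
(a) For an $N\times N$ matrix $R$, let $h_R(\gamma)=\langle w_\gamma,Rw_\gamma\rangle/N$. Then $h_R$ has mean $\tr R/N$, and $\|h_R\|\le\|R\|_p$.

(b) If $B:\F^d\to\F^L$ is linear, then $\|h\circ B\|\le\|h\|$.
\end{lemma}

\subsection{Inner Step}
The basic step replaces a uniform vector by one that is uniform on a random subspace. The rest of the output may depend on that subspace in any way, which is what lets us reuse the seed.

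\begin{lemma}\label{lem:replace}
Let $B:\F^d\to\F^L$ be a fixed linear map. Let a subspace $W\subseteq\F^d$ and a vector $\zeta\in\F^L$ have an arbitrary joint distribution. Given $(W,\zeta)$, let $u$ be uniform on $W$ and let $v$ be uniform on $\F^d$. Then $Bu+\zeta$ and $Bv+\zeta$ are $\eta$-close, where
\[
\eta=\Bigl(\sum_{x\in\F^d\setminus\{0\}}\Prob(x\perp W)^{q/2}\Bigr)^{1/q}.
\]
\end{lemma}

Because $q/2>1$, this error can be small even when $\dim W$ is a constant factor below $d$. This is where $p\ne2$ is used. Fix an integer $D$ with $1+2/D\le q/2$, and let $\mu=1+1/D$.

\begin{lemma}\label{lem:hash}
Let $J$ be a positive multiple of $D$, let $b\ge2D$ be an integer, and let $d=\mu Jb$. There are linear maps $H_{l,z}:\F^b\to\F^d$, for $l\in[J]$ and $z\in\F^b$, with the following property. If $z_1,\dots,z_J$ are independent and uniform, and $W=\sum_l\operatorname{im}H_{l,z_l}$, then
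\[
\sum_{x\ne0}\Prob(x\perp W)^{q/2}\le2^{-Jb/(2D)}.
\]
\end{lemma}
Lemmas~\ref{lem:basic}--\ref{lem:hash} are proved in App.~\ref{app:lemmas}. Together they let us replace $\mu J$ uniform blocks of $b$ bits by $J$ such blocks, with an error exponentially small in $Jb$.

\subsection{Reusing the Seed}
Each round of replacements shortens the input by a factor $\mu$. Drawing fresh $z_l$ in every round would cost order $s$ bits per round for error $2^{-s}$. Instead, Alg.~\ref{alg:stage} runs $J$ rounds on a single seed $\omega=(\omega_1,\dots,\omega_{2J})$, with independent uniform $\omega_i\in\F^b$.

The algorithm maintains a list of \emph{blocks}. Block $e$ has a label $S_e\subseteq[2J]$ and a linear map $A_e(\omega):\F^b\to\F^L$ that depends only on $(\omega_i)_{i\in S_e}$. The list represents the random vector
\begin{equation}\label{eq:state}
\sum_eA_e(\omega)\,\xi_e,
\end{equation}
where the $\xi_e\in\F^b$ are uniform, and independent of each other and of $\omega$. A replacement uses $J$ seed coordinates, but each new block depends on only one of them. Most of the seed therefore remains available to that block in later rounds.

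\begin{algorithm}[t]
\caption{One stage of the generator}\label{alg:stage}
\begin{algorithmic}[1]
\State Create $\lceil L/b\rceil$ blocks with label $\emptyset$, mapping onto consecutive groups of at most $b$ coordinates that partition $[L]$
\For{$j=1,\dots,J$}
\State Group the blocks of each label into \emph{bundles} of $\mu J$ blocks, padding the last bundle of each label with zero maps
\For{each bundle, with label $S$ and combined map $B(\omega):\F^{\mu Jb}\to\F^L$}
\State Let $i_1,\dots,i_J$ be the $J$ smallest elements of $[2J]\setminus S$
\State Replace the bundle by $J$ blocks, the $l$-th having map $B(\omega)H_{l,\omega_{i_l}}$ and label $S\cup\{i_l\}$
\EndFor
\EndFor
\State \textbf{Return} the combined map $A(\omega)$ of all blocks
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stage}
There are constants $\nu\in(0,1)$ and $\sigma_*\ge2$ with the following property. Let $L,s$ be positive integers with $\sigma=L/s\ge\sigma_*$. For suitable $J$ and $b$, Alg.~\ref{alg:stage} uses $O(s+\log\sigma)$ seed bits and returns a linear map $A(\omega):\F^{L'}\to\F^L$ such that:
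\begin{enumerate}
\item[(a)] $L'/s\le\sigma^\nu\le\sigma/2$;
\item[(b)] $A(\omega)\xi$ is $(2^{-s}/\sigma)$-pseudorandom when $\xi$ is uniform and independent of $\omega$.
\end{enumerate}
\end{lemma}

\subsection{Seed Length}
Composing stages with independent seeds gives our main technical result.

\begin{theorem}\label{thm:prg}
For all positive integers $L$ and $s$, there is a $2^{-s}$-pseudorandom vector in $\F^L$ that is a function of $O(\log L+s\,\Lambda(L/s))$ uniform bits.
\end{theorem}
Lemma~\ref{lem:stage} and Theorem~\ref{thm:prg} are proved in Apps.~\ref{app:stage} and~\ref{app:prg}. The factor $\Lambda(L/s)$ counts the stages. It is the only source of the $\log\log$ factors in Corollary~\ref{cor:regimes}.

\section{Conclusion}\label{sec:concl}
For $p\ne2$, an unsquared $\ell_p$ loss does not by itself make a linear autoencoder robust, even for bounded outliers and exactly low-rank clean data. Widening the bottleneck from $k$ to $2^{k^c}$ changes the exponent of the tolerable outlier fraction by at most a factor $O(\log\log k)$.

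We have not shown that this factor is necessary. In particular, for $1<p<\infty$, we do not know whether norm $k^\delta$ can be achieved with polynomial rank $k^{a(\delta)}$ for every $\delta>0$. If it can, Corollary~\ref{cor:regimes}(b) gives $a(\delta)\ge2^{2^{c/\delta}}$ for small $\delta$. Nonlinear encoders on data of a fixed scale are also not covered by our bounds.

\begin{thebibliography}{99}
\bibitem{alon} Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. \textbf{18} (2009)
\bibitem{abi} Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms \textbf{7} (1986)
\bibitem{baldi} Baldi, P., Hornik, K.: Neural networks and principal component analysis: learning from examples without local minima. Neural Networks \textbf{2} (1989)
\bibitem{caisun} Cai, G., Sun, L.: Approximation properties of Banach space pairs and quotients of $\ell_p$. arXiv:2611.40430
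\bibitem{davie} Davie, A.M.: The approximation problem for Banach spaces. Bull. London Math. Soc. \textbf{5} (1973)
\bibitem{deleeuw} de Leeuw, K.: On $L_p$ multipliers. Ann. of Math. \textbf{81} (1965)
\bibitem{ding} Ding, C., Zhou, D., He, X., Zha, H.: $R_1$-PCA: rotational invariant $L_1$-norm principal component analysis for robust subspace factorization. In: ICML (2006)
\bibitem{enflo} Enflo, P.: A counterexample to the approximation problem in Banach spaces. Acta Math. \textbf{130} (1973)
\bibitem{fjs} Figiel, T., Johnson, W.B., Schechtman, G.: Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. Studia Math. \textbf{89} (1988)
\bibitem{jiang} Jiang, W., Gao, H., Chung, F., Huang, H.: The $\ell_{2,1}$-norm stacked robust autoencoders for domain adaptation. In: AAAI (2016)
\bibitem{jp} Johnson, W.B., Pisier, G.: The proportional UAP characterizes weak Hilbert spaces. J. London Math. Soc. \textbf{44} (1991). arXiv:math/9201220
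\bibitem{js} Johnson, W.B., Schechtman, G.: Finite dimensional subspaces of $L_p$. In: Handbook of the Geometry of Banach Spaces, vol.~1 (2001)
\bibitem{ks} Kadec, M.I., Snobar, M.G.: Certain functionals on the Minkowski compactum. Mat. Zametki \textbf{10} (1971)
\bibitem{lai} Lai, C.H., Zou, D., Lerman, G.: Robust subspace recovery layer for unsupervised anomaly detection. In: ICLR (2020). arXiv:1904.00152
\bibitem{lewis} Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. \textbf{63} (1978)
\bibitem{mn} Maddah-Ali, M.A., Niesen, U.: Fundamental limits of caching. IEEE Trans. Inf. Theory \textbf{60} (2014)
\bibitem{mz} Marcinkiewicz, J., Zygmund, A.: Quelques in\'egalit\'es pour les op\'erations lin\'eaires. Fund. Math. \textbf{32} (1939)
\bibitem{mkyi} Moharrer, A., Kamran, K., Yeh, E., Ioannidis, S.: Robust regression via model based methods. In: ECML PKDD (2021). arXiv:2106.10759
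\bibitem{nn} Naor, J., Naor, M.: Small-bias probability spaces: efficient constructions and applications. SIAM J. Comput. \textbf{22} (1993)
\bibitem{nisan} Nisan, N.: Pseudorandom generators for space-bounded computation. Combinatorica \textbf{12} (1992)
\bibitem{pr} Pe{\l}czy\'nski, A., Rosenthal, H.P.: Localization techniques in $L^p$ spaces. Studia Math. \textbf{52} (1975)
\bibitem{hinf} The price of approximating $n$ functions in $H^\infty(\mathbb D)$ by finite-rank operators. arXiv:2612.48940
\bibitem{yao} Yao, A.C.: Theory and applications of trapdoor functions. In: FOCS (1982)
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:prop}
Let $V$ be the span of the clean samples. For (i), represent the clean samples exactly in a basis of $V$, and give every outlier the zero code.

If $T$ fixes $V$ pointwise, then clean samples have zero loss and each outlier has loss at most $1+\|T\|_p$. For (ii), there is a projection onto $V$ of norm at most $k^{|1/2-1/p|}$, by~\cite{lewis} for $p>1$ and by~\cite{ks} for $p=1$. For (iii), Kwapie\'n's argument~\cite[p.~80]{fjs} gives an operator fixing $V$ with norm at most $1+\varepsilon$ and rank $(k/\varepsilon)^{O(k)}$. Take $\varepsilon=1/2$.\qed

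\section{Proof of Theorem~\ref{thm:op}}\label{app:op}
We first record two facts, which are also used in App.~\ref{app:ae}. Let $\gamma$ be the random vector of Theorem~\ref{thm:prg}, and let $N=2^L$. By Lemma~\ref{lem:basic}(a), every $N\times N$ matrix $R$ satisfies
\begin{equation}\label{eq:trace}
\Bigl|\frac{\tr R}{N}-\E\frac{\langle w_\gamma,Rw_\gamma\rangle}{N}\Bigr|\le2^{-s}\|R\|_p .
\end{equation}
Next, suppose that $m\ge4$, $t\ge1$, and
\begin{equation}\label{eq:params}
s=O(t),\qquad L/s\le3+(\log m)/t .
\end{equation}
Then $\log L=O(t+\log\log m)$. Also $\Lambda(3+x)\le2\Lambda(x)$, since $7+x\le(4+x)^2$. The seed length is thus $O(\log\log m+t\Lambda((\log m)/t))$, so there are at most $\kappa(m,2^t)$ seeds if $C$ is large enough.

Now take $t=\log K$, $s=\lceil t\rceil+1$, and $L=\lceil\log m\rceil+s+1$, which satisfy~\eqref{eq:params}. Let $V$ be the span of all values of $w_\gamma$, so that $\dim V\le\kappa(m,K)$. Suppose that $T$ fixes $V$ and $\|T\|_p\le K$. Since $K\le2^{s-1}$, \eqref{eq:trace} gives $\tr T\ge N/2$. The matrix $T$ has at most $\rank T$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most $K$. Hence $\rank T\ge N/(2K)\ge2^{L-s}>m$.\qed

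\section{Proof of Theorem~\ref{thm:ae}}\label{app:ae}
Decreasing $\alpha$ by a factor of at most 2 only strengthens~\eqref{eq:break} and changes the constants. We may therefore assume that $\alpha=2^{-t}$ for an integer $t\ge1$. Take $s=3t+3$ and $L=\lceil\log m\rceil+7t+7$. Then~\eqref{eq:params} holds, and
\begin{equation}\label{eq:choice}
\eta:=2^{-s}=\alpha^3/8,\qquad 128\,m/\alpha^7\le N\le256\,m/\alpha^7 .
\end{equation}
We build three lists $X_0,X_1,X_2$ of unit vectors. Write $\loss_j(R)$ for the average of $\|Rx\|_p$ over $x\in X_j$.

\smallskip\noindent\textbf{Clean Samples.} The list $X_0$ contains $w_\gamma/\|w_\gamma\|_p$ once for each seed, so it spans at most $\kappa(m,1/\alpha)$ dimensions. Since $\|w_\gamma\|_p\|w_\gamma\|_{p'}=N$, H\"older's inequality gives $|\E\langle w_\gamma,Rw_\gamma\rangle|/N\le\loss_0(R)$.

\smallskip\noindent\textbf{Outliers that Control the Diagonal.} Let $\Psi(R)$ be the linear functional inside the absolute value in~\eqref{eq:trace}. The norm $\|R\|_p$ is the maximum of the functionals $R\mapsto\langle v,Ru\rangle$ over $\|u\|_p=\|v\|_{p'}=1$, and these form a compact set. By~\eqref{eq:trace} and separation, $\Psi/\eta$ lies in their convex hull. By Carath\'eodory's theorem, there are $M\le N^2+1$ unit vectors $u_i$ and convex weights $\beta_i$ such that
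\[
|\Psi(R)|\le\eta\sum_{i=1}^M\beta_i\|Ru_i\|_p\qquad\text{for all }R.
\]
Let $X_1$ contain $\lceil M\beta_i\rceil$ copies of $u_i$. It has at most $2M$ entries, so $|\Psi(R)|\le2\eta\loss_1(R)$. Consequently, $\tr R/N\le\loss_0(R)+2\eta\loss_1(R)$. Changing the signs of rows of $R$ does not affect the right-hand side. Therefore
\begin{equation}\label{eq:diag}
\frac1N\sum_y|R_{yy}|\le\loss_0(R)+2\eta\loss_1(R)\qquad\text{for all }R.
\end{equation}

\noindent\textbf{Outliers that Control the Rows.} Let $\chi$ be uniform on a list of $O(N^2)$ vectors in $\{\pm1\}^N$ whose coordinates are unbiased and 4-wise independent~\cite{abi}. Let $X_2$ consist of the vectors $\chi/\|\chi\|_p$. For $r\in\R^N$, we have $\E\langle r,\chi\rangle^2=\|r\|_2^2$ and $\E\langle r,\chi\rangle^4\le3\|r\|_2^4$. H\"older's inequality then gives $\E|\langle r,\chi\rangle|\ge\|r\|_2/\sqrt3$. Since $\|R\chi\|_p/\|\chi\|_p\ge\|R\chi\|_1/N$, the rows $R_y$ of $R$ satisfy
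\begin{equation}\label{eq:rows}
\frac1N\sum_y\|R_y\|_2\le\sqrt3\,\loss_2(R).
\end{equation}

\noindent\textbf{The Dataset.} Add to each list the negatives of its entries, which leaves $\loss_j$ unchanged. Repeat the lists so that they form fractions $1-\alpha$, $\alpha/2$, and $\alpha/2$ of the dataset, and mark the copies of $X_1$ and $X_2$ as outliers. This can be done with $(2/\alpha)|X_0||X_1||X_2|$ samples, which gives the claimed size.

\smallskip\noindent\textbf{The Lower Bound.} Let $\Phi(x)=Tx+c_0$ have $\rank T\le m$ and $\train\le1/\alpha$. Put $R=I-T$. Because $\|Rx-c_0\|_p+\|{-Rx}-c_0\|_p\ge2\|Rx\|_p$, the average loss of $\Phi$ on $X_j$ is at least $\loss_j(R)$. Hence
\[
\clean\ge\loss_0(R),\qquad \loss_1(R)\le2/\alpha^2,\qquad\loss_2(R)\le2/\alpha^2 .
\]
Let $\rho_y=\|T_y\|_2$. By~\eqref{eq:rows}, the mean of $\rho_y$ is at most $1+2\sqrt3/\alpha^2\le4/\alpha^2$.

Let $\Pi$ be the orthogonal projection onto the row space of $T$, and let $\tau_y=\|\Pi e_y\|_2$, where $e_y$ is a standard basis vector. Then $\sum_y\tau_y^2\le m$ and $|T_{yy}|=|\langle T_y,\Pi e_y\rangle|\le\rho_y\tau_y$. Using $\min\{1,x\}\le x^{2/3}$, H\"older's inequality, and~\eqref{eq:choice}, we get
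\[
\frac1N\sum_y\min\{1,|T_{yy}|\}
\le\Bigl(\frac1N\sum_y\rho_y\Bigr)^{2/3}\Bigl(\frac1N\sum_y\tau_y^2\Bigr)^{1/3}
\le\Bigl(\frac{16\,m}{\alpha^4N}\Bigr)^{1/3}\le\frac\alpha2 .
\]
Since $|R_{yy}|\ge1-\min\{1,|T_{yy}|\}$, the left-hand side of~\eqref{eq:diag} is at least $1-\alpha/2$. It follows that
\[
\clean\ge\loss_0(R)\ge1-\frac\alpha2-\frac{4\eta}{\alpha^2}=1-\alpha,
\]
as claimed.\qed

\section{Proofs of Corollaries~\ref{cor:regimes} and~\ref{cor:smooth}}\label{app:cor}
\noindent\textbf{Corollary~\ref{cor:regimes}.} Let $c<1$. In both cases, $m\ge4$ and $K\ge2$ for large $k$, so it suffices to show that $\kappa(m,K)\le k$.

In case (a), $\log\log m=c\log k$, and $\Lambda(\log m/\log K)\le\log\log k$ for large $k$. Thus $\log\kappa\le2Cc\log k$, and any $c\le1/(2C)$ will do.

In case (b), $4+\log m/\log K\le4+a^2/c\le a^3/c$. Since $\log\log a\ge1$,
\[
\Lambda(\log m/\log K)\le c_1\log\log a,\qquad c_1=1+\log\bigl(3+\log(1/c)\bigr).
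\]
Thus $\log\kappa\le C\log(a\log k)+Ccc_1\log k$. As $cc_1\to0$ when $c\to0$, we can choose $c$, independently of $a$, so that $Ccc_1\le1/2$. Then $\kappa\le k$ for large $k$.\qed

\smallskip\noindent\textbf{Corollary~\ref{cor:smooth}.} Let $\Phi_\theta$ be the reconstruction map, and let $T_\theta$ be its Jacobian with respect to the input at $0$. By the chain rule, $\rank T_\theta\le m$. The Jacobian is uniformly continuous on compact sets. Hence, for all small $\lambda$, all $\theta\in\mathcal C$, and all unit vectors $x$,
\[
\|\Phi_\theta(\lambda x)-\Phi_\theta(0)-\lambda T_\theta x\|_p\le\alpha\lambda .
\]
So the loss of $\Phi_\theta$ at $\lambda x$, divided by $\lambda$, is within $\alpha$ of the loss at $x$ of the affine autoencoder $x\mapsto T_\theta x+\Phi_\theta(0)/\lambda$. If $\Phi_\theta$ has $\train\le\lambda$, this affine autoencoder has training loss at most $1+\alpha\le1/\alpha$. By Theorem~\ref{thm:ae}, its clean loss is at least $1-\alpha$. The clean loss of $\Phi_\theta$ is therefore at least $(1-2\alpha)\lambda$.\qed

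\section{Proofs of Lemmas~\ref{lem:basic}--\ref{lem:hash}}\label{app:lemmas}
\noindent\textbf{Lemma~\ref{lem:basic}.} (a) The vectors $w_\gamma/\sqrt N$ form an orthonormal basis, which gives the mean. Let $U_y$ be translation by $y$, an isometry of $\ell_p$. Then
\[
\langle w_{\gamma'},U_yRU_yw_\gamma\rangle=w_{\gamma'}(y)\,w_\gamma(y)\,\langle w_{\gamma'},Rw_\gamma\rangle .
\]
Averaging over $y$ shows that $M_{h_R}$ is the average of the matrices $U_yRU_y$. Hence $\|M_{h_R}\|_p\le\|R\|_p$. Being symmetric, $M_{h_R}$ has the same norm on $\ell_{p'}$. Since $q$ lies between $p$ and $p'$, the Riesz--Thorin theorem gives $\|h_R\|\le\|R\|_p$. Here we use that a real matrix has the same norm on real and on complex $\ell_p$.

(b) For $f:\F^d\to\R$ and $x\in\F^d$, define $f_x(y)=f(x+B^\top y)$ on $\F^L$. Then
\[
(M_hf_x)(y)=(M_{h\circ B}f)(x+B^\top y).
\]
Indeed, both sides are linear in $f$, and $f=w_\gamma$ gives $f_x=w_\gamma(x)\,w_{B\gamma}$. Summing $q$-th powers over $x$ and $y$ gives
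\[
2^L\|M_{h\circ B}f\|_q^q=\sum_x\|M_hf_x\|_q^q\le\|h\|^q\sum_x\|f_x\|_q^q=2^L\|h\|^q\|f\|_q^q ,
\]
which proves (b).\qed

\smallskip\noindent\textbf{Lemma~\ref{lem:replace}.} Fix $h$ and define $\tilde h(v,z)=h(Bv+z)$ on $\F^d\times\F^L$. By Lemma~\ref{lem:basic}(b), $M=M_{\tilde h}$ has $\|M\|_q\le\|h\|$. Expand $\tilde h(v,z)=\sum_{x,y}\varphi(x,y)\,w_v(x)\,w_z(y)$, so that
\[
(Mf)(x_0,y_0)=\sum_{x,y}\varphi(x,y)\,f(x_0+x,\,y_0+y).
\]
Given $(W,\zeta)$, the mean of $w_u(x)$ is $\mathbf 1[x\perp W]$, and the mean of $w_v(x)$ is $\mathbf 1[x=0]$. Therefore
\[
\Delta:=\E h(Bu+\zeta)-\E h(Bv+\zeta)=\sum_{x\neq0}\sum_y\varphi(x,y)\,\E\bigl[\mathbf 1[x\perp W]\,w_\zeta(y)\bigr].
\]

Let $\mathcal H$ be the finite-dimensional Hilbert space of real random variables determined by $(W,\zeta)$, with inner product $\E[XY]$. For every $\mathcal H$-valued function $f$,
\begin{equation}\label{eq:mz}
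\sum_{x,y}\|(Mf)(x,y)\|_{\mathcal H}^q\le\|h\|^q\sum_{x,y}\|f(x,y)\|_{\mathcal H}^q .
\end{equation}
This is the Marcinkiewicz--Zygmund inequality. To see it, apply the scalar bound to $\langle f(\cdot),G\rangle_{\mathcal H}$ for a standard Gaussian vector $G\in\mathcal H$, and average over $G$. The average of $|\langle X,G\rangle_{\mathcal H}|^q$ is a fixed multiple of $\|X\|_{\mathcal H}^q$.

Take $f(x,y)=\mathbf 1[x\ne0]\,\mathbf 1[x\perp W]\,w_\zeta(y)$. For $x\ne0$, its norm in $\mathcal H$ is $\Prob(x\perp W)^{1/2}$, so the right-hand side of~\eqref{eq:mz} equals $2^L\|h\|^q\eta^q$. On the other hand, $w_\zeta(y_0+y)\,w_\zeta(y_0)=w_\zeta(y)$, so
\[
\bigl\langle(Mf)(0,y_0),\,w_\zeta(y_0)\bigr\rangle_{\mathcal H}=\Delta\qquad\text{for every }y_0\in\F^L .
\]
As $w_\zeta(y_0)$ is a unit vector of $\mathcal H$, the left-hand side of~\eqref{eq:mz} is at least $2^L|\Delta|^q$. Hence $|\Delta|\le\eta\|h\|$.\qed

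\smallskip\noindent\textbf{Lemma~\ref{lem:hash}.} Choose all maps $H_{l,z}$ independently and uniformly. Fix $x\ne0$, and let $Y_l$ be the number of $z$ with $H_{l,z}^\top x=0$. The $Y_l$ are independent binomial variables with parameters $2^b$ and $2^{-b}$. Since they are integers and $q\le4$, we have $\E Y_l^{q/2}\le\E Y_l^2\le2$. For fixed maps, $\Prob(x\perp W)=\prod_l2^{-b}Y_l$. The expectation of the sum in the lemma is thus at most
\[
2^{\mu Jb}\cdot2^J\cdot2^{-Jbq/2}\le2^{J-Jb/D}\le2^{-Jb/(2D)},
\]
where we used $q/2\ge\mu+1/D$ and $b\ge2D$. Some choice of maps meets this bound.\qed

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
Take $\sigma_*\ge8^D$. Let $J\ge D$ be the largest multiple of $D$ with $8^J\le\sigma$, and let
\[
b=2D+\Bigl\lceil\frac{8D}{J}\Bigl(s+\log\bigl((D+2)L\sigma\bigr)\Bigr)\Bigr\rceil .
\]
Since $\log L\le s+\log\sigma$, the seed has $2Jb=O(s+\log\sigma)$ bits.

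After $j$ rounds, all labels have size $j$, so the indices $i_1,\dots,i_J$ always exist. By induction, each map depends only on the seed coordinates in its label. The labels and the grouping into bundles do not depend on $\omega$.

\smallskip\noindent\textbf{Length.} Let $r_j$ be the number of blocks after $j$ rounds, so $r_0=\lceil L/b\rceil$. There are at most $4^J$ labels, and each has at most one padded bundle per round. Hence round $j+1$ has at most $r_j/(\mu J)+4^J$ bundles, and $r_{j+1}\le r_j/\mu+J4^J$. Since $\sum_{i\ge0}\mu^{-i}=D+1$,
\begin{equation}\label{eq:count}
r_j\le\mu^{-j}r_0+(D+1)J4^J .
\end{equation}
In particular, $L'=b\,r_J\le\mu^{-J}L+(D+2)4^JJb$. The choice of $J$ gives $J>\frac13\log\sigma-D$ and $4^J\le\sigma^{2/3}$. As $\mu^D\le3$ and $Jb=O(s\log\sigma)$, we obtain
\[
L'/s\le3\,\sigma^{1-(\log\mu)/3}+O(\sigma^{2/3}\log\sigma).
\]
Let $\nu=1-(\log\mu)/4$, which lies in $[3/4,1)$. If $\sigma_*$ is large enough, then $L'/s\le\sigma^\nu\le\sigma/2$ for all $\sigma\ge\sigma_*$. This proves (a).

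\smallskip\noindent\textbf{Error.} Initially, the vector~\eqref{eq:state} is uniform, and padding does not change it. Consider the replacement of one bundle with label $S$, and condition on $(\omega_i)_{i\in S}$. The map $B=B(\omega)$ is then fixed, while $\omega_{i_1},\dots,\omega_{i_J}$ remain independent and uniform. Let
\[
W=\sum_l\operatorname{im}H_{l,\omega_{i_l}},
\]
and let $\zeta$ be the contribution to~\eqref{eq:state} of all other current blocks.

Before the replacement, the vector is $Bv+\zeta$, where $v$ collects the inputs of the bundle. Afterwards, it is $Bu+\zeta$, where $u=\sum_lH_{l,\omega_{i_l}}\xi_l$ and the $\xi_l$ are the inputs of the new blocks. Both $v$ and the $\xi_l$ are independent of $(\omega,\zeta)$. So, given $(W,\zeta)$, the vector $v$ is uniform on $\F^{\mu Jb}$ and $u$ is uniform on $W$. Lemmas~\ref{lem:replace} and~\ref{lem:hash} show that the two vectors are $\eta$-close with
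\[
\eta=2^{-Jb/(2Dq)}\le2^{-Jb/(8D)}\le\frac{2^{-s}}{(D+2)L\sigma}.
\]
Averaging over the conditioning preserves this bound.

By~\eqref{eq:count} and $J4^J\le8^J\le L$, the total number of replacements is
\[
\frac1J\sum_{j=1}^Jr_j\le L+(D+1)J4^J\le(D+2)L .
\]
The triangle inequality now gives (b).\qed

\section{Proof of Theorem~\ref{thm:prg}}\label{app:prg}
Let $L_0=L$ and $\sigma_i=L_i/s$. While $\sigma_i\ge\sigma_*$, apply Lemma~\ref{lem:stage} with a fresh seed to obtain a random linear map $A_i:\F^{L_{i+1}}\to\F^{L_i}$. Let $r$ be the first index with $\sigma_r<\sigma_*$. Let $\gamma_r$ be uniform on $\F^{L_r}$ and independent of the seeds, and put $\gamma_i=A_i\gamma_{i+1}$ for $i<r$. The output is $\gamma_0$. If $r=0$, it is uniform and uses fewer than $\sigma_*s$ bits, so assume $r\ge1$.

\smallskip\noindent\textbf{Error.} Suppose that $\gamma_{i+1}$ is $\eta$-pseudorandom. Condition on $A_i$ and apply Lemma~\ref{lem:basic}(b). This shows that $\gamma_i$ is $\eta$-close to $A_i\xi$ with $\xi$ uniform. Hence $\gamma_i$ is $(\eta+2^{-s}/\sigma_i)$-pseudorandom. Since $\sigma_{i+1}\le\sigma_i/2$ and $\sigma_{r-1}\ge2$, the total error is at most $2^{-s}\sum_{i<r}1/\sigma_i\le2^{-s}$.

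\smallskip\noindent\textbf{Seed Length.} For $i<r$, we have $1\le\log\sigma_i\le\nu^i\log\sigma_0$. Thus $r=O(\Lambda(L/s))$. The number of bits used, including those of $\gamma_r$, is at most
\[
\sigma_*s+\sum_{i<r}O\bigl(s+\nu^i\log\sigma_0\bigr)=O\bigl(s\,\Lambda(L/s)+\log L\bigr),
\]
as claimed.\qed

\end{document}
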